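# When Prudence Forces Vacillation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much extra vacillation prudence can cost when the class of languages to be learned may not be enlarged.

A machine $\mathbf{TxtFex}_b$-identifies a language if, on every enumeration of that language, it eventually confines itself to at most $b$ correct grammars. The machine is *prudent* if it identifies every language it ever conjectures. Jain and Sharma proved that each $\mathbf{TxtFex}_b$-identifiable class is *contained in* the class of a $\mathbf{TxtFex}_b$-prudent machine.

Suppose that a class is *exactly* the class of some prudent vacillatory machine. Can that machine be chosen to vacillate no more than the best unrestricted learner for the class? We show that it can whenever two grammars suffice for the unrestricted learner. When three suffice, the least bound for a prudent learner can be any integer from three upwards, and there may be no uniform bound at all. We find all possible pairs of unrestricted and prudent bounds for recursively enumerable classes. We also show that the extra vacillation can always be removed by adding only finite languages to the class.

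## 1 Introduction

A language may be regarded as a recursively enumerable (r.e.) set of numbers, and a grammar as a program that enumerates it. In the model of Gold [Gol67], a machine reads a listing of a language, called a text, and responds with a sequence of grammars. It $\mathbf{TxtEx}$-identifies the language if the sequence always settles on one correct grammar. It $\mathbf{TxtFex}_b$-identifies the language if the sequence always settles within a set of at most $b$ correct grammars; for $b=*$, any finite set is allowed [OW82, Cas99]. It $\mathbf{TxtBc}$-identifies the language if almost all of its grammars are correct [OW82, CL82].

Osherson, Stob, and Weinstein [OSW82] called a machine *prudent* if it can learn each language it conjectures. One motivation comes from "prestorage" models of language acquisition, in which a child chooses from a built-in list of grammars describing precisely the natural languages. Prudence was shown to be no restriction by Fulk [Ful90] for $\mathbf{TxtEx}$, by Kurtz and Royer [KR88] for $\mathbf{TxtBc}$, and by Jain and Sharma [JS95] for $\mathbf{TxtFex}_b$.

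All three theorems obtain prudence by enlarging the class of languages. A prestorage model has no such freedom, since its list has to match the given class. Suppose, then, that a class does admit an exact model: some prudent vacillatory machine identifies these languages and no others. Can such a machine be forced to vacillate more than a learner that may conjecture languages outside the class?

The closest earlier work concerns *class-preserving* learning, studied by Lange and Zeugmann [LZ93] for indexed families and by Jain, Stephan, and Ye [JSY09] for r.e. classes. The latter show that an r.e. class in $\mathbf{TxtEx}$ can always be identified using conjectures from the class alone. They also show that the corresponding statements fail for $\mathbf{TxtFex}_*$ and $\mathbf{TxtBc}$. These results concern the existence of an exact learner. How much it must vacillate when it exists does not appear to have been asked.

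The answer changes abruptly between two and three grammars. For classes that admit an exact prudent vacillatory learner, we prove the following.

1. If some learner needs only two final grammars, then so does an exact prudent learner.
2. For each $c\in\{3,4,\ldots,*\}$ there is a class for which three final grammars suffice, but for which the best exact prudent bound is $c$. Permitting a fixed number of conjectures outside the class on each text does not lower this bound.
3. The unrestricted bound can always be attained prudently after adding only finite languages to the class.

We also classify the remaining possibilities for arbitrary r.e. classes. A threshold between two and three grammars is known for a different constraint: Carlucci, Case, Jain, and Stephan [CCJS08] showed that every $\mathbf{TxtFex}_2$ class, but not every $\mathbf{TxtFex}_3$ class, has a non-U-shaped $\mathbf{TxtBc}$ learner.

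Section 2 fixes notation and recalls the identification criteria. Section 3 contains the results and their proofs.

## 2 Preliminaries

### 2.1 Notation

We follow [Rog67] for recursion theory. $N$ is the set of natural numbers, and $[0,n)=\{y\in N:y<n\}$. Tuples, finite sets and finite sequences are identified with their codes, and $\langle\cdot,\ldots,\cdot\rangle$ is a computable bijective coding of tuples. The expression $\mathrm{card}(P)\le *$ means that $P$ is finite. We put $\max(\emptyset)=0$.

Fix an acceptable programming system $\varphi$. Let $W_j$ be the domain of $\varphi_j$, and let $W_{j,s}$ be the finite part of it enumerated within $s$ steps. We call $j$ a *grammar* for $W_j$. The classes of all r.e. languages and of all finite languages are $\mathcal E$ and $\mathcal{FIN}$. A class is *r.e.* if it equals $\{W_{f(i)}:i\in N\}$ for some recursive $f$.

*Column* $x$ is the set $A_x=\{\langle x,y\rangle:y\in N\}$. If a nonempty set $X$ meets only finitely many columns, then $\mathrm{col}(X)$ is the largest $x$ such that $X$ meets $A_x$.

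### 2.2 Language Learning Machines and Texts

SEQ is the set of finite sequences over $N\cup\{\#\}$, where $\#$ marks a pause. The letters $\rho,\sigma,\tau$ range over SEQ. We write $|\sigma|$ for length, $\sigma\diamond\tau$ for concatenation, and $\sigma\subseteq\tau$ when $\tau$ extends $\sigma$. The *content* of a sequence is the set of numbers occurring in it. A *text* for $L$ is an infinite sequence $T$ with content $L$, and $T[n]$ consists of its first $n$ terms.

A *machine* is a total computable map $\mathbf M$ from SEQ to $N$. The class of languages it conjectures is
$$\mathrm{Conj}(\mathbf M)=\{W_{\mathbf M(\sigma)}:\sigma\in\mathrm{SEQ}\}.$$

### 2.3 Language Identification Criteria

**Definition 1** [Gol67, OW82, CL82, Cas99] Let $b\in\{1,2,\ldots,*\}$.

(a) $L\in\mathbf{TxtFex}_b(\mathbf M)$ if for each text $T$ for $L$ there is a set $P$ of grammars for $L$ such that $\mathrm{card}(P)\le b$ and $\mathbf M(T[n])\in P$ for almost all $n$.

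(b) $L\in\mathbf{TxtBc}(\mathbf M)$ if for each text $T$ for $L$ we have $W_{\mathbf M(T[n])}=L$ for almost all $n$.

A class belongs to $\mathbf{TxtFex}_b$ if it is contained in some $\mathbf{TxtFex}_b(\mathbf M)$, and likewise for $\mathbf{TxtBc}$. The criterion $\mathbf{TxtEx}$ is $\mathbf{TxtFex}_1$.

**Theorem 1** [Gol67, OW82, CL82, Cas99] *The inclusions*
$$\mathbf{TxtFex}_1\subset\mathbf{TxtFex}_2\subset\cdots\subset\mathbf{TxtFex}_*\subset\mathbf{TxtBc}$$
*are proper, and $\mathcal E\notin\mathbf{TxtBc}$.*

To treat these criteria together, we use the ordered set of *levels*
$$1<2<3<\cdots<*<\mathrm{bc}<\infty .$$
Write $\mathbf{Txt}_b$ for $\mathbf{TxtFex}_b$ when $b\le *$, and $\mathbf{Txt}_{\mathrm{bc}}$ for $\mathbf{TxtBc}$. The level $\infty$ will mean that no criterion suffices.

## 3 Exact Prudence and Language Learning

**Definition 2** Let $b\le\mathrm{bc}$.

(a) [OSW82, JS95] A machine $\mathbf M$ is $\mathbf{Txt}_b$-*prudent* if $\mathrm{Conj}(\mathbf M)=\mathbf{Txt}_b(\mathbf M)$.

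(b) A class $\mathcal L$ is *$b$-prudent* if $\mathcal L=\mathbf{Txt}_b(\mathbf M)$ for some $\mathbf{Txt}_b$-prudent $\mathbf M$.

(c) $\mathrm{vac}(\mathcal L)$ is the least $b$ with $\mathcal L\in\mathbf{Txt}_b$, and $\mathrm{pru}(\mathcal L)$ is the least $b$ such that $\mathcal L$ is $b$-prudent. Each is $\infty$ if no such $b$ exists.

Since $\mathbf{Txt}_b(\mathbf M)\subseteq\mathrm{Conj}(\mathbf M)$ always holds, $\mathcal L$ is $b$-prudent iff some $\mathbf M$ satisfies
$$\mathrm{Conj}(\mathbf M)\subseteq\mathcal L\subseteq\mathbf{Txt}_b(\mathbf M).$$
Thus a $b$-prudent class is r.e., and it is $c$-prudent whenever $b\le c\le\mathrm{bc}$. Also, $\mathrm{vac}(\mathcal L)\le\mathrm{pru}(\mathcal L)$. In this terminology the earlier results read as follows.

**Theorem 2** [Ful90, KR88, JS95] *For $b\le\mathrm{bc}$, every class in $\mathbf{Txt}_b$ is contained in a $b$-prudent class.*

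**Theorem 3** [JSY09] *If $\mathcal L$ is r.e. and $\mathrm{vac}(\mathcal L)=1$, then $\mathrm{pru}(\mathcal L)=1$. There is an r.e. class $\mathcal L$ with $\mathrm{vac}(\mathcal L)\le *<\mathrm{pru}(\mathcal L)$.*

Our proofs use two standard tools. The first goes back to Blum and Blum [BB75].

**Definition 3** (Based on [Ful90, Cas99, JS95]) Let $P$ be finite. A *refutation* of $\langle\sigma,P\rangle$ for $\mathbf M$ in a set $X$ is a sequence $\tau\supseteq\sigma$ with $\mathrm{content}(\tau)\subseteq X$ and $\mathbf M(\tau)\notin P$. The pair is *stabilizing* for $\mathbf M$ on $X$ if $\mathrm{content}(\sigma)\subseteq X$ and it has no refutation in $X$.

When a partial function $\varphi_e$ replaces $\mathbf M$, a refutation $\tau$ must have $\varphi_e(\tau)$ defined. A pair $\langle\sigma,P\rangle$ that is stabilizing on $X$ is also stabilizing on every $Y$ with $\mathrm{content}(\sigma)\subseteq Y\subseteq X$.

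**Lemma 1** *Let $b\le *$ and $L\in\mathbf{TxtFex}_b(\mathbf M)$.*

*(a) If $\mathrm{content}(\rho)\subseteq L$, then there is a stabilizing pair $\langle\sigma,P\rangle$ for $\mathbf M$ on $L$ with $\rho\subseteq\sigma$ and $\mathrm{card}(P)\le b$.*

*(b) If $\langle\sigma,P\rangle$ is stabilizing for $\mathbf M$ on $L$, then some $\tau\supseteq\sigma$ has $\mathrm{content}(\tau)\subseteq L$, $\mathbf M(\tau)\in P$ and $W_{\mathbf M(\tau)}=L$.*

PROOF. For empty $\rho$, part (a) is Corollary 1 of [JS95]. In general, apply that case to the machine $\tau\mapsto\mathbf M(\rho\diamond\tau)$, which also $\mathbf{TxtFex}_b$-identifies $L$. For (b), extend $\sigma$ to a text for $L$. ∎ (Lemma 1)

Call $\langle\sigma,P\rangle$ *$n$-stabilizing* on a finite set $D$ if $\mathrm{content}(\sigma)\subseteq D$ and it has no refutation of length at most $n$ in $D$. This is decidable. If $D_0\subseteq D_1\subseteq\cdots$ has union $X$, then the truth value of "$n$-stabilizing on $D_n$" converges to that of "stabilizing on $X$."

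The second tool selects correct grammars from a finite list. A *list function* is a computable map $F$ from SEQ to nonempty finite sets. It *$b$-covers* $L$ if, on each text $T$ for $L$, the sequence $F(T[n])$ converges to a set $P$ that has $\mathrm{card}(P)\le b$ and contains a grammar for $L$. As in [JS95], put
$$\mathrm{match}(j,T[n])=\max\{s\le n:\mathrm{content}(T[s])\subseteq W_{j,n}\ \wedge\ W_{j,s}\subseteq\mathrm{content}(T[n])\}.$$
Let $\mathrm{best}(P,\sigma)$ be the least $j\in P$ that maximizes $\mathrm{match}(j,\sigma)$.

**Lemma 2** *Let $b\le *$, and suppose that $F$ $b$-covers every member of $\mathcal L$. Then $\mathcal L\in\mathbf{TxtFex}_b$. If, moreover, $F$ lists only grammars for members of $\mathcal L$, then $\mathcal L$ is $b$-prudent.*

PROOF. The value $\mathrm{match}(j,T[n])$ tends to infinity if $W_j=\mathrm{content}(T)$, and is bounded otherwise. So if $P$ contains a correct grammar, then $\mathrm{best}(P,T[n])$ is correct for almost all $n$. Both assertions are witnessed by $\mathbf M(\sigma)=\mathrm{best}(F(\sigma),\sigma)$. ∎ (Lemma 2)

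The following classification is the main result.

**Theorem 4** *Let $b$ and $c$ be levels. There is an r.e. class $\mathcal L$ with $\mathrm{vac}(\mathcal L)=b$ and $\mathrm{pru}(\mathcal L)=c$ iff one of the following holds:*

*(a) $b=c=1$;*

*(b) $b=2$ and $c\in\{2,\mathrm{bc},\infty\}$;*

*(c) $3\le b\le c$.*

The two principal steps are the gap in (b) and the case $b=3$ of (c). We prove them in Sections 3.1 and 3.2, and complete the classification in Section 3.3.

### 3.1 Two Grammars

The key fact is that a finite list of grammars for at most two languages can be effectively shortened to two grammars, without losing a language or introducing a new one. We need a version that remains safe if the promise of "at most two languages" is withdrawn. Below, withdrawal is signalled by $W_z$ becoming nonempty.

**Lemma 3** *There are recursive functions $u$ and $v$ with the following property. Let $Q$ be finite and nonempty, and put $\mathcal Q=\{W_q:q\in Q\}$.*

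*(a) If $W_z\ne\emptyset$, then $W_{u(Q,z)}$ and $W_{v(Q,z)}$ belong to $\mathcal Q$.*

*(b) If $W_z=\emptyset$ and $\mathrm{card}(\mathcal Q)\le2$, then $\{W_{u(Q,z)},W_{v(Q,z)}\}=\mathcal Q$.*

PROOF. We enumerate sets $U$ and $V$ uniformly in $Q$ and $z$. The construction defines numbers $s_0<s_1<\cdots$ and pointers $p_n,p'_n\in Q$. Write
$$R_n(q)=W_{q,s_n}\cap[0,n).$$
After step $n$, the parts of $U$ and $V$ enumerated so far are $R_n(p_n)$ and $R_n(p'_n)$, and
$$\{R_n(q):q\in Q\}=\{R_n(p_n),R_n(p'_n)\}.\tag{1}$$

Start with $s_0=0$ and $p_0=p'_0=\min(Q)$. At step $n+1$, search for the least $s>s_n$ such that either $W_{z,s}\neq\emptyset$ or the sets $W_{q,s}\cap[0,n+1)$, for $q\in Q$, take at most two values.

If $W_{z,s}\ne\emptyset$, enumerate all of $W_{p_n}$ into $U$ and all of $W_{p'_n}$ into $V$, and perform no further steps.

Otherwise put $s_{n+1}=s$, and let
$$B=\{q\in Q:R_n(q)=R_n(p_n)\},\qquad B'=\{q\in Q:R_n(q)=R_n(p'_n)\}.$$
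These sets are nonempty, and their union is $Q$ by (1). If $R_{n+1}$ is constant on $Q$, keep the old pointers. If it is not, choose $p_{n+1}\in B$ and $p'_{n+1}\in B'$ with
$$R_{n+1}(p_{n+1})\neq R_{n+1}(p'_{n+1}).$$
Such a choice exists, since otherwise $R_{n+1}$ would be constant on $B\cup B'$. In both cases (1) holds for $n+1$. Moreover,
$$R_n(p_n)=R_n(p_{n+1})\subseteq R_{n+1}(p_{n+1}),$$
and similarly for the other pointer. So $U$ and $V$ can be extended as required.

If $W_z\neq\emptyset$, every search terminates, and some search eventually finds $W_{z,s}\ne\emptyset$. This proves (a).

Under the hypotheses of (b), every search terminates, because the approximations below $n+1$ settle. For each $q$, the sets $R_n(q)$ increase to $W_q$. Hence $U=W_q$ whenever $R_n(p_n)=R_n(q)$ for infinitely many $n$, and likewise for $V$. Each pointer takes some value infinitely often, so $U,V\in\mathcal Q$. By (1), each $q$ agrees infinitely often with one of the two pointers, so $W_q\in\{U,V\}$. ∎ (Lemma 3)

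**Theorem 5** *Every $*$-prudent class in $\mathbf{TxtFex}_2$ is $2$-prudent.*

PROOF. Suppose that $\mathrm{Conj}(\mathbf M)=\mathcal L=\mathbf{TxtFex}_*(\mathbf M)$ and $\mathcal L\subseteq\mathbf{TxtFex}_2(\mathbf M')$. Intuitively, $\mathbf M$ supplies a finite list of grammars for members of $\mathcal L$, and $\mathbf M'$ prunes the list until it names at most two languages. All refutations in this proof are for $\mathbf M'$.

Begin $F(T[n])$:

1. Find the least pair $\langle\sigma,P\rangle\le n$ with $\mathrm{card}(P)\le2$ that is $n$-stabilizing on $\mathrm{content}(T[n])$.
2. Let $Q$ be the set of those $q\in\{\mathbf M(T[m]):m\le n\}$ for which $\langle\sigma,P\rangle$ is $n$-stabilizing on $W_{q,n}$.
3. If no pair was found, or if $Q=\emptyset$, output $\{\mathbf M(T[0])\}$.
4. Otherwise compute, from $(\sigma,P,Q)$ alone, an index $z$ such that $W_z\neq\emptyset$ iff $\langle\sigma,P\rangle$ has a refutation in $W_q$ for some $q\in Q$. Output $\{u(Q,z),v(Q,z)\}$.

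End $F(T[n])$

We first check that $F$ lists only grammars for members of $\mathcal L$. This is clear in step 3. In step 4, each $W_q$ with $q\in Q$ lies in $\mathcal L$ and contains $\mathrm{content}(\sigma)$. If $W_z\ne\emptyset$, apply Lemma 3(a). If $W_z=\emptyset$, then $\langle\sigma,P\rangle$ is stabilizing on each such $W_q$. By Lemma 1(b), each of these languages has a grammar in $P$. There are therefore at most two of them, and Lemma 3(b) applies.

Now let $T$ be a text for $L\in\mathcal L$. By Lemma 1(a), the pair in step 1 converges to a stabilizing pair on $L$. The machine $\mathbf M$ emits only finitely many grammars on $T$. Hence $Q$ converges to the set of those emitted grammars on whose languages this pair is stabilizing. The limiting $Q$ contains a grammar for $L$, and the limiting $z$ has $W_z=\emptyset$. By Lemma 3(b), $F$ $2$-covers $L$. Lemma 2 completes the proof. ∎ (Theorem 5)

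### 3.2 Three Grammars

The argument of Lemma 3 breaks down for three languages. Two groups of grammars may merge while the third splits, leaving two pointers trapped in the merged group. An imprudent learner can let one of its grammars fall behind and reuse it later. A prudent learner cannot afford this, because the grammar might remain behind forever and name a language outside the class. The next construction exploits this repeatedly.

**Theorem 6** *For each $c$ with $3\le c\le *$ there is a $c$-prudent class $\mathcal L_c\in\mathbf{TxtFex}_3$ with the following property. Suppose that $d<c$ and $\mathcal L_c\subseteq\mathbf{TxtFex}_d(\mathbf M)$. Then for every $m$ there is a text for a member of $\mathcal L_c$ on which $\mathbf M$ conjectures at least $m$ distinct finite languages outside $\mathcal L_c$.*

*In particular, $\mathrm{vac}(\mathcal L_c)=3$ and $\mathrm{pru}(\mathcal L_c)=c$.*

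PROOF. Call $x=\langle e,k,\rho,r\rangle$ *legal* if the integer $k$ satisfies $2\le k\le c$ and $\mathrm{content}(\rho)$ meets only columns smaller than $x$. The component $r$ serves only to make $x$ large. For legal $x$, put
$$I_x(h)=\mathrm{content}(\rho)\cup\{\langle x,y\rangle:y\le h\},\qquad C_x=\mathrm{content}(\rho)\cup A_x .$$

For each legal $x$ we run a procedure with counters $a_1,\ldots,a_k$, *low*, *mid* and *top*. They start at $0$ and never decrease. The *language of a counter* is the union of the sets $I_x(h)$ over all values $h$ that the counter takes. A grammar for it can be computed from $x$.

Let $\langle\sigma_n,P_n\rangle$, $n\in N$, effectively list all pairs with $\rho\subseteq\sigma_n$, $\mathrm{content}(\sigma_n)\subseteq C_x$ and $\mathrm{card}(P_n)<k$. The procedure starts at stage $0$.

Begin stage $n$:

Choose the least $h$ that exceeds all counters and satisfies $\mathrm{content}(\sigma_n)\subseteq I_x(h)$. Set $a_1,\ldots,a_k$, *low* and *mid* to $h$, and set *top* to $h+k$. Then dovetail (A) and (B).

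(A) Search for a refutation of $\langle\sigma_n,P_n\rangle$ for $\varphi_e$ in $C_x$. If one is found, abandon (B) and go to stage $n+1$.

(B) For $i=1,\ldots,k-1$ in turn, perform the following round.

- (B1) Set $a_i$ and *mid* to $h+i$.
- (B2) Search for $\tau_i\supseteq\sigma_n$ with $\mathrm{content}(\tau_i)\subseteq I_x(h+i)$ such that $j_i=\varphi_e(\tau_i)$ is defined, $j_i\in P_n-\{j_1,\ldots,j_{i-1}\}$, and $\langle x,h+i\rangle\in W_{j_i}$.
- (B3) Set $a_i$ to $h+k$.
- (B4) Wait until $W_{j_i}$ enumerates an element outside $I_x(h+k-1)$.
- (B5) Set $a_{i+1},\ldots,a_k$ and *low* to $h+i$.

End stage $n$

Let $\mathcal L_c$ consist of the languages of $a_1,\ldots,a_k$, for all legal $x$. Each language $L$ contributed by $x$ has $\mathrm{col}(L)=x$. So $x$ can be found in the limit from any text for $L$.

**Claim 1** *$\mathcal L_c$ is $c$-prudent and belongs to $\mathbf{TxtFex}_3$.*

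PROOF. If $x=\mathrm{col}(\mathrm{content}(\sigma))$ is defined and legal, let $F(\sigma)$ list the grammars for $a_1,\ldots,a_k$. Otherwise let it list one fixed grammar for a member of $\mathcal L_c$. Lemma 2 shows that $\mathcal L_c$ is $c$-prudent.

For the second assertion, list the grammars for *low*, *mid* and *top* instead. If there are infinitely many stages, all counters have the language $C_x$. Otherwise all counters reach final values. After every step, each $a_i$ equals one of *low*, *mid* and *top*, so the same is true of the final values. Thus this list function $3$-covers every member of $\mathcal L_c$. ∎ (Claim 1)

**Claim 2** *Let $\mathbf M=\varphi_e$ $\mathbf{TxtFex}_d$-identify $\mathcal L_c$, where $d<c$, and let $x=\langle e,d+1,\rho,r\rangle$ be legal. Then there is a $\tau\supseteq\rho$, with content contained in a member of $\mathcal L_c$, such that $W_{\mathbf M(\tau)}$ is finite, $W_{\mathbf M(\tau)}\notin\mathcal L_c$, and $\mathrm{col}(W_{\mathbf M(\tau)})=x$.*

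PROOF. Here $k=d+1$. If there were infinitely many stages, then $C_x$ would belong to $\mathcal L_c$ and every listed pair would be refuted in $C_x$. This contradicts Lemma 1(a). So there is a last stage $n$. Let $h$ be the number chosen in it. The pair $\langle\sigma_n,P_n\rangle$ is stabilizing on $C_x$, and hence on $I_x(y)$ for every $y\ge h$. Consider how (B) behaves in this stage.

*Case 1: the search (B2) of some round $i$ never ends.* The final value of $a_i$ is $h+i$, so $I_x(h+i)\in\mathcal L_c$. Lemma 1(b) gives a $\tau\supseteq\sigma_n$, with content in $I_x(h+i)$, such that $j=\mathbf M(\tau)$ lies in $P_n$ and $W_j=I_x(h+i)$. Since $W_j\subseteq I_x(h+k-1)$, the grammar $j$ differs from $j_1,\ldots,j_{i-1}$, which have passed (B4). So the search succeeds, a contradiction.

*Case 2: all rounds are completed.* Then $P_n=\{j_1,\ldots,j_{k-1}\}$, and none of these is a grammar for $I_x(h+k-1)$. But this is the language of $a_k$, contradicting Lemma 1(b).

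*Case 3: the wait (B4) of some round $i$ never ends.* Then
$$\langle x,h+i\rangle\in W_{j_i}\subseteq I_x(h+k-1).$$
Thus $W_{j_i}$ is finite and $\mathrm{col}(W_{j_i})=x$. The members of $\mathcal L_c$ contributed by $x$ are exactly $I_x(h+i-1)$ and $I_x(h+k)$, and $W_{j_i}$ is neither of them. Finally, $\mathrm{content}(\tau_i)\subseteq I_x(h+k)$. So $\tau=\tau_i$ is as required. ∎ (Claim 2)

Start with the empty sequence and apply Claim 2 $m$ times. Each time, take the preceding $\tau$ as the new $\rho$, and choose $r$ so that $x$ is legal and larger than before. The last sequence extends to a text for a member of $\mathcal L_c$. The $m$ finite languages obtained are distinct, because their values of col differ.

It follows that $\mathrm{pru}(\mathcal L_c)=c$. Theorem 5 now excludes $\mathrm{vac}(\mathcal L_c)\le2$. ∎ (Theorem 6)

A simplification of the procedure gives classes on which prudence costs nothing. For finite $c$, the next statement also follows from Theorems 1 and 2.

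**Proposition 1** *For $2\le c\le *$ there is an r.e. class $\mathcal K_c$ with $\mathrm{vac}(\mathcal K_c)=\mathrm{pru}(\mathcal K_c)=c$.*

PROOF. In the procedure above, begin each stage by setting $a_i=h+i$ for $i=1,\ldots,k$, and omit (B). The resulting class $\mathcal K_c$ is $c$-prudent as in Claim 1.

Suppose that a machine $\varphi_e$ $\mathbf{TxtFex}_d$-identifies $\mathcal K_c$ with $d<c$. Take a legal $x=\langle e,d+1,\rho,r\rangle$. As in Claim 2, there is a last stage $n$. Its pair is stabilizing on $d+1$ distinct members of $\mathcal K_c$, although $\mathrm{card}(P_n)\le d$. This contradicts Lemma 1(b). ∎ (Proposition 1)

### 3.3 Completing the Classification

That $\mathrm{pru}$ can exceed $*$ when $\mathrm{vac}$ does not is due to [JSY09]. We need examples with specified values. The first also shows that a prudent vacillatory extension may require new infinite languages.

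**Proposition 2** *There is an r.e. class $\mathcal L_{\mathrm{bc}}$ with $\mathrm{vac}(\mathcal L_{\mathrm{bc}})=2$ and $\mathrm{pru}(\mathcal L_{\mathrm{bc}})=\mathrm{bc}$. Every machine that $\mathbf{TxtFex}_*$-identifies it conjectures infinitely many infinite languages outside it.*

PROOF. For $x=\langle e,r\rangle$, effectively list all pairs $\langle\sigma_n,P_n\rangle$ with $\mathrm{content}(\sigma_n)\subseteq A_x$. Say that $n$ is *reached* if all earlier pairs have refutations for $\varphi_e$ in $A_x$. The set
$$B_x=\{\langle x,2y\rangle:y\in N\}\cup\bigcup_{n\text{ reached}}\mathrm{content}(\sigma_n)$$
is r.e. uniformly in $x$. Call $x$ *open* if, for some $n$, the number $n$ is reached, $n+1$ is not reached, and no member of $P_n\cap\mathrm{range}(\varphi_e)$ is a grammar for $B_x$. Put
$$\mathcal L_{\mathrm{bc}}=\{A_x:x\in N\}\cup\{B_x:x\text{ is open}\}.$$
Let $\alpha(x)$ and $\beta(x)$ be grammars for $A_x$ and $B_x$, computed from $x$. Listing these two grammars on data from column $x$ shows that $\mathcal L_{\mathrm{bc}}\in\mathbf{TxtFex}_2$.

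Openness is a $\Sigma^0_2$ property. Write it as $(\exists w)(\forall t)R(x,w,t)$ with $R$ recursive. Since $B_x\subseteq A_x$, there is a recursive $g$ such that $W_{g(x,w)}=B_x$ if $(\forall t)R(x,w,t)$, and $W_{g(x,w)}=A_x$ otherwise.

Define a machine as follows. On a sequence $\sigma$ with empty content, output $\alpha(0)$. Otherwise let $x=\mathrm{col}(\mathrm{content}(\sigma))$. If $\mathrm{best}(\{\alpha(x),\beta(x)\},\sigma)=\alpha(x)$, output $\alpha(x)$. If not, output $g(x,w)$ for the least $w\le|\sigma|$ with $(\forall t\le|\sigma|)R(x,w,t)$, taking $w=0$ if there is none.

All conjectured languages lie in $\mathcal L_{\mathrm{bc}}$. If $x$ is not open, every conjecture on nonempty data from $A_x$ is a grammar for $A_x$. If $x$ is open, then $B_x\ne A_x$. In that case the machine converges to $\alpha(x)$ on texts for $A_x$, and to a correct $g(x,w)$ on texts for $B_x$. So $\mathcal L_{\mathrm{bc}}$ is bc-prudent, and hence r.e.

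Now suppose that a machine $\varphi_e$ $\mathbf{TxtFex}_*$-identifies $\mathcal L_{\mathrm{bc}}$, and let $x=\langle e,r\rangle$. By Lemma 1(a), there is a last reached $n$. So $B_x$ is an infinite proper subset of $A_x$, and $\langle\sigma_n,P_n\rangle$ is stabilizing on it. If $x$ were open, Lemma 1(b) would give a grammar for $B_x$ in $P_n\cap\mathrm{range}(\varphi_e)$, contradicting openness. Hence $x$ is not open. This means both that $B_x\notin\mathcal L_{\mathrm{bc}}$ and that the machine conjectures $B_x$.

Since $r$ was arbitrary, the last assertion follows, and $\mathrm{pru}(\mathcal L_{\mathrm{bc}})=\mathrm{bc}$. Theorem 3 excludes $\mathrm{vac}(\mathcal L_{\mathrm{bc}})=1$. ∎ (Proposition 2)

**Proposition 3** *There is an r.e. class $\mathcal L_\infty$ with $\mathrm{vac}(\mathcal L_\infty)=2$ and $\mathrm{pru}(\mathcal L_\infty)=\infty$.*

PROOF. For each $e$, put $J_e(n)=\{\langle e,y\rangle:1\le y\le n\}$, and let $\sigma_1$ be the one-term sequence $\langle e,1\rangle$. Stage $n\geq1$ has two steps.

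1. Search for $\tau\supseteq\sigma_n$ with content $J_e(n+1)$ such that $\varphi_e(\tau)$ is defined and $\langle e,n+1\rangle\in W_{\varphi_e(\tau)}$.
2. Wait until $\langle e,0\rangle\in W_{\varphi_e(\tau)}$. Then put $\sigma_{n+1}=\tau$ and go to stage $n+1$.

Let $X_e$ and $Y_e$ be the unions of $J_e(n)$ and of $J_e(n+1)$, respectively, over the stages $n$ that are started. For each such stage, let $Z_{e,n}=A_e$ if its search succeeds, and $Z_{e,n}=J_e(n+1)$ otherwise. The class $\mathcal L_\infty$ of all the sets $A_e$, $X_e$ and $Z_{e,n}$ is r.e.

Its members in column $e$ are among $A_e$, $X_e$ and $Y_e$. On data from this column, list a grammar for $A_e$ if $\langle e,0\rangle$ has appeared, and grammars for $X_e$ and $Y_e$ otherwise. By Lemma 2, $\mathcal L_\infty\in\mathbf{TxtFex}_2$.

Suppose that $\mathbf M=\varphi_e$ $\mathbf{TxtBc}$-identifies $\mathcal L_\infty$. If all stages for $e$ ended, then $\bigcup_n\sigma_n$ would be a text for $X_e$ on which $\mathbf M$ errs infinitely often. If the search of stage $n$ never ended, then $J_e(n+1)$ would be a member of the class that $\mathbf M$ fails to identify.

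So the wait of some stage $n$ never ends. Then $W_{\mathbf M(\tau)}$ contains $\langle e,n+1\rangle$ and omits $\langle e,0\rangle$. The only members of the class that meet column $e$ are $J_e(n)$ and $A_e$, so $W_{\mathbf M(\tau)}\notin\mathcal L_\infty$. Hence $\mathrm{pru}(\mathcal L_\infty)=\infty$, and Theorem 3 gives $\mathrm{vac}(\mathcal L_\infty)=2$. ∎ (Proposition 3)

To combine the examples, put $L^{(i)}=\{\langle i,0\rangle\}\cup\{\langle i,y+1\rangle:y\in L\}$ and
$$\mathcal H_0\oplus\mathcal H_1=\{L^{(i)}:i\in\{0,1\},\ L\in\mathcal H_i\}.$$

**Lemma 4** *If $\mathcal H_0$ and $\mathcal H_1$ are r.e., then so is $\mathcal H=\mathcal H_0\oplus\mathcal H_1$. Moreover, $\mathrm{vac}(\mathcal H)=\max_i\mathrm{vac}(\mathcal H_i)$ and $\mathrm{pru}(\mathcal H)=\max_i\mathrm{pru}(\mathcal H_i)$.*

PROOF. Texts and grammars for $L$ and for $L^{(i)}$ can be translated into one another effectively. In particular, $\mathcal H$ is r.e. The translation of a grammar depends only on that grammar and on $i$, so it does not increase vacillation.

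Given learners for $\mathcal H_0$ and $\mathcal H_1$, read $i$ from the first datum and run the corresponding learner through the translation. If there is no datum yet, or if $i>1$, output a fixed grammar for a member of $\mathcal H$. If both learners stay within their classes, the new one stays within $\mathcal H$.

Conversely, a learner $\mathbf M$ for $\mathcal H$ translates into a learner for $\mathcal H_i$. If $\mathrm{Conj}(\mathbf M)\subseteq\mathcal H$, then each conjectured language contains exactly one of $\langle0,0\rangle$ and $\langle1,0\rangle$, and enumeration reveals which. Whenever it is $\langle1-i,0\rangle$, output a fixed grammar for a member of $\mathcal H_i$ instead. The resulting learner stays within $\mathcal H_i$. ∎ (Lemma 4)

PROOF OF THEOREM 4. Necessity follows from $\mathrm{vac}\le\mathrm{pru}$ and Theorems 3 and 5.

The class $\{N\}$ realizes (a). Propositions 1, 2 and 3 realize (b).

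For (c), first choose an r.e. class $\mathcal K$ with $\mathrm{vac}(\mathcal K)=\mathrm{pru}(\mathcal K)=b$. For $b\le *$, use Proposition 1. For $b=\mathrm{bc}$, use a bc-prudent extension of a class in $\mathbf{TxtBc}-\mathbf{TxtFex}_*$, which exists by Theorems 1 and 2. For $b=\infty$, use $\mathcal E$.

Theorem 6 and Propositions 2 and 3 provide an r.e. class $\mathcal L_c$ with $\mathrm{vac}(\mathcal L_c)\le3$ and $\mathrm{pru}(\mathcal L_c)=c$. By Lemma 4, $\mathcal K\oplus\mathcal L_c$ has the values $b$ and $c$. ∎ (Theorem 4)

### 3.4 Removing the Extra Vacillation

By Theorem 6, every $3$-prudent extension of $\mathcal L_c$, for $3<c\le *$, contains infinitely many new finite languages, whatever infinite languages it adds. We now show that adding finite languages is enough, for every $*$-prudent class. Proposition 2 shows that the hypothesis on $\mathbf M_1$ below cannot be dropped, even for bc-prudent classes.

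**Theorem 7** *Let $b\le *$ and $\mathcal L\in\mathbf{TxtFex}_b$. Suppose that some machine $\mathbf M_1$ $\mathbf{TxtFex}_*$-identifies $\mathcal L$ and has $\mathrm{Conj}(\mathbf M_1)\subseteq\mathcal L\cup\mathcal{FIN}$. Then there is a $b$-prudent class $\mathcal L'$ with $\mathcal L\subseteq\mathcal L'\subseteq\mathcal L\cup\mathcal{FIN}$.*

PROOF. We adapt the construction of [Ful90, JS95], which uses least stabilizing sequences and turns spoiled conjectures into $N$ or into initial segments of $N$. The additional idea is to let a conjecture grow only as far as a conjecture of $\mathbf M_1$ confirms it.

Let $\mathbf M_0$ $\mathbf{TxtFex}_b$-identify $\mathcal L$. If $N\in\mathcal L$, put $\mathcal G=\{N\}$. Otherwise put $\mathcal G=\{[0,n):n\in N\}$, and modify both machines to output a canonical grammar for $[0,n)$ whenever this is the content of the input. On a text for a language outside $\mathcal G\cup\{N\}$, the modification changes only finitely many conjectures. Replacing $\mathcal L$ by $\mathcal L\cup\mathcal G$, we may therefore assume that $\mathcal G\subseteq\mathcal L$.

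Effectively list all triples $\gamma_k=(\sigma_k,P_k,Q_k)$ such that $\mathrm{card}(P_k)\le b$ and $Q_k$ is a finite subset of $\mathrm{range}(\mathbf M_1)$. A *refutation* of $\gamma_k$ is a refutation of $\langle\sigma_k,P_k\rangle$ for $\mathbf M_0$ or of $\langle\sigma_k,Q_k\rangle$ for $\mathbf M_1$. The triple *fits* $X$ if both pairs are stabilizing on $X$. Applying Lemma 1(a) first to $\mathbf M_0$ and then to $\mathbf M_1$ shows that every member of $\mathcal L$ has a fitting triple.

Put $E_k=\bigcup_{i\le k}\mathrm{content}(\sigma_i)$. If $k$ is least such that $\gamma_k$ fits $X$, call $(k,X\cap E_k)$ the *label* of $X$. By the remark after Lemma 1, the label can be computed in the limit from any text for $X$, provided it exists. We use two further notions.

- A finite set $D$ *supports* $(k,S)$ if $D\cap E_k=S\supseteq\mathrm{content}(\sigma_k)$ and, for each $i<k$, either $\mathrm{content}(\sigma_i)\not\subseteq S$ or $\gamma_i$ has a refutation in $D$.
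- A set $X$ *violates* $(k,S)$ if $X\cap E_k\not\subseteq S$ or $\gamma_k$ has a refutation in $X$.

Both conditions are r.e., the second uniformly in a grammar for $X$. We have
$$X\text{ has label }(k,S)\iff\text{a finite subset of }X\text{ supports }(k,S)\text{ and }X\text{ does not violate }(k,S).\tag{2}$$
For the forward direction, take $S$ together with the contents of the finitely many refutations required. For the converse, the right side gives $X\cap E_k=S$, shows that $\gamma_k$ fits $X$, and excludes every earlier triple.

For $j\in P_k$, define
$$V_{k,j}=\bigcup\{W_{j,n}:(\exists q\in Q_k)(\exists s\ge n)\,[\,W_{j,s}\cap[0,n)=W_{q,s}\cap[0,n)\,]\}.$$
If $W_j=W_q$ for some $q\in Q_k$, then $V_{k,j}=W_j\in\mathcal L\cup\mathcal{FIN}$. Otherwise each $q\in Q_k$ eventually shows a permanent disagreement with $j$. Then only finitely many $n$ qualify, and $V_{k,j}$ is finite.

Call $(k,S,j)$ *active* if $j\in P_k$ and some finite $D\subseteq W_j$ supports $(k,S)$. This is an r.e. condition. For an active triple, take the first such $D$ found and put $X=D\cup V_{k,j}$. By the preceding paragraph, $X\in\mathcal L\cup\mathcal{FIN}$.

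Let $g(k,S,j)$ be a grammar that enumerates $X$ while searching for evidence that $X$ violates $(k,S)$. If it finds such evidence, it stops following $X$ and extends its finite output to a member of $\mathcal G$. Put
$$\mathcal L'=\{W_{g(k,S,j)}:(k,S,j)\text{ is active}\}.$$
Then $\mathcal L'\subseteq\mathcal L\cup\mathcal{FIN}$.

**Claim 3** *Every $L\in\mathcal L\cup\mathcal L'$ has a label $(k,S)$, and $L=W_{g(k,S,j)}$ for some $j$ such that $(k,S,j)$ is active.*

PROOF. Suppose that $L\in\mathcal L$, and let $(k,S)$ be its label. By Lemma 1(b), there are $j\in P_k$ and $q\in Q_k$ with $W_j=W_q=L$. By (2), $(k,S,j)$ is active. Its set $X$ equals $L$, which does not violate $(k,S)$. So $W_{g(k,S,j)}=L$.

Suppose instead that $L=W_{g(k,S,j)}\in\mathcal L'-\mathcal L$. Then $L\notin\mathcal G$, so no violation is ever found and $L=X$. Since $X$ contains the supporting set $D$, its label is $(k,S)$ by (2). ∎ (Claim 3)

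In particular, $\mathcal G\subseteq\mathcal L\subseteq\mathcal L'$. On input $T[n]$, let $(k,S)$ be the current approximation to the label. List the grammars $g(k,S,j)$ for those $j\in P_k$ such that $(k,S,j)$ has been found active within $n$ steps. If there is no approximation yet, or no such $j$, list one fixed grammar for a member of $\mathcal G$.

This function lists only grammars for members of $\mathcal L'$. By Claim 3, it $b$-covers every member of $\mathcal L'$. Lemma 2 shows that $\mathcal L'$ is $b$-prudent. ∎ (Theorem 7)

**Corollary 1** *Every $*$-prudent class $\mathcal L$ can be extended to a $\mathrm{vac}(\mathcal L)$-prudent class by adding only finite languages.*

## 4 Conclusion

Prudence costs no vacillation when the learner may enlarge its class. We have determined what it can cost when the class is fixed. Among classes that have an exact prudent vacillatory learner, the bounds one and two are preserved, while the bound three places no limit on the prudent bound. Any difference disappears once suitable finite languages are admitted as conjectures, and in the examples of Theorem 6 infinitely many of them are needed.

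The construction of Theorem 5 is effective in the two given machines. That of Theorem 7 depends on whether $N$ belongs to the class, and we do not know whether this dependence can be avoided.
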